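# SHARP REGULARITY OF OPTIMAL VOLATILITIES UNDER BOX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Düring, Jüngel and Volkwein estimate the coefficient $q$ in Dupire's equation by $H^{2,1}$ regularization under box constraints. They add a bound on $q$ in $L^\infty(0,T;H^2)$ and suppose that it is inactive. We determine how far this regularity can be guaranteed and improved, for zero interest rate, a bounded strike interval, and positive, strictly separated obstacles. If the obstacles are Lipschitz continuous in time, every sufficiently large norm bound is inactive at all global solutions. For each modulus $\omega$ with $\omega(h)/h\to\infty$ as $h\to0$, we construct an obstacle with this modulus in time, and exact data, for which every sufficiently large norm bound is active. For $C^3$ obstacles, $q_t$ and $q_{xx}$ are locally Lipschitz continuous in the parabolic metric, so that $q_{xxx}$ is locally bounded. This is optimal in the strike variable: there are smooth obstacles for which $q_{xxx}$ is discontinuous for an open set of data. The estimates rest on the positivity of fractional time derivatives of the Green function of $-\partial_t^2+\partial_x^4$.

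*2020 Mathematics Subject Classification.* 35R35, 49K20, 49N60, 91G20.

*Key words and phrases.* Dupire equation, parameter identification, fourth-order obstacle problem, Lagrange multiplier, optimal regularity.

## 1. Introduction

In a local volatility model with zero interest rate, the price $u(t,x)$ of a European call with maturity $t$ and strike $x$ solves Dupire's equation [5]
$$u_t-q\,u_{xx}=0,\qquad q=\tfrac12\sigma^2(t,x)\,x^2 .$$
The volatility $\sigma$ has to be inferred from quoted prices. This is commonly done by Tikhonov regularization, whose stability and convergence are analyzed in [4, 7].

Düring, Jüngel and Volkwein [6] penalize the $H^{2,1}$ norm of $q$ on a rectangle $Q=(0,T)\times\Omega$ and impose
$$q_{\min}\le q\le q_{\max},\qquad \|q\|_{L^\infty(0,T;H^2(\Omega))}\le C_{\rm ad}.\tag{1.1}$$
They regard the second constraint as a technical device. Their second-order analysis and their SQP method concern the problem without it, on the assumption that it is inactive. The regularity of the optimal coefficient is thus a hypothesis in [6]. We ask when this hypothesis is true, and how much more can be true.

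The optimality condition is an obstacle problem with principal part $-\partial_t^2+\partial_x^4$. The closest theory concerns the biharmonic obstacle problem with smooth obstacles. Frehse [8, 9] proved interior $H^3$ and $C^{1,1}$ regularity, and Caffarelli and Friedman [2] proved $C^2$ regularity in the plane. Aleksanyan [1] obtained Lipschitz second derivatives under flatness and geometric assumptions. She also showed that in two or more variables solutions are in general no better than $C^{2,1/2}$. The operator $\partial_t+\Delta^2$ is treated in [13]. Our operator also governs state-constrained control of the heat equation, for which regularity results are given in [3, 12]. We are not aware of an earlier optimal regularity theorem for it.

Under the assumptions of Section 2.1, which include $0<q_{\min}<q_{\max}$ on $\overline Q$, we prove two estimates and match each with an example.

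- If the obstacles are Lipschitz continuous in time, the norm bound in (1.1) is inactive at all global solutions for large $C_{\rm ad}$ (Theorem 3.3).
- This fails for every modulus $\omega$ with $\omega(h)/h\to\infty$ as $h\to0$. For suitable obstacles and noise-free data, the bound is active for all large $C_{\rm ad}$ (Theorem 4.2). In particular, it cannot be dropped for the class of obstacles admitted in [6].
- If the obstacles are of class $C^3$, then in the interior $q_t$ and $q_{xx}$ are Lipschitz continuous in $x$ and $\frac12$-Hölder continuous in $t$ (Theorem 3.5). Nothing is assumed about the active set or the size of the residual. By the example in [1], the corresponding Lipschitz estimate for plates is false.
- The derivative $q_{xxx}$ need not be continuous. It can jump when the bounds on $\sigma$ are constant (Example 4.3). For suitable smooth obstacles it is discontinuous for all data in a ball of $L^2(\Omega)$ (Theorem 4.4).

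We do not claim that the exponent $\frac12$ in time is optimal by itself. We also do not treat the weaker penalty used in the computations of [6].

The argument in [2] evaluates the Laplacian at a contact point, where it has a sign, and compares it with a potential of the multiplier. We follow this scheme with a fractional derivative $|\partial_t|^a$ in time alone. Its sign at a minimum is the basic tool for fractional obstacle problems [15]. Time counts twice in the parabolic scaling, so $a=3/2$ reaches derivatives of third order. The new observation is that the resulting kernel is nonnegative. Near the lateral boundary we prove positivity for some $a>1$.

Section 2 sets up the problem and identifies the multiplier as a measure. The estimates are proved in Section 3, and the examples are constructed in Section 4.

## 2. The optimal control problem

We first recall the problem of [6] and reduce its optimality condition to a local equation with measure data.

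### 2.1. Formulation

Let $0<M<R$, $\Omega=(M,R)$ and $Q=(0,T)\times\Omega$. The space $H=H^{2,1}(Q)$ carries the inner product
$$\langle q,\varphi\rangle=\mathcal E(q,\varphi)+\int (q_x\varphi_x+q\varphi)\,dx\,dt,\qquad \mathcal E(q,\varphi)=\int(q_t\varphi_t+q_{xx}\varphi_{xx})\,dx\,dt .$$
We abbreviate $L^\infty(0,T;H^2(\Omega))$ by $L^\infty H^2$. For $z=(t,x)$ put $\rho(z)=\max(|t|^{1/2},|x|)$, and let $B_r(z)$ be the open ball of the metric $\rho(z-z')$. The space $H$ embeds into the functions on $\overline Q$ that are $\frac12$-Hölder continuous with respect to $\rho$.

The state equation is
$$u_t-qu_{xx}=0\ \text{ in }Q,\qquad u(\cdot,M)=u_D,\quad u(\cdot,R)=0,\quad u(0)=u_0 .\tag{2.1}$$
Throughout we assume:

- $u_0\in H^1(\Omega)$ and $u_D\in H^1(0,T)$, with $u_0(M)=u_D(0)$ and $u_0(R)=0$;
- $u_T\in L^2(\Omega)$ and $\beta>0$;
- $q_{\min},q_{\max}\in H\cap L^\infty H^2$ and $0<q_{\min}<q_{\max}$ on $\overline Q$.

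This covers the call pay-off $u_0=(S_0-x)^+$ with $S_0\in\Omega$. Let
$$\hat{\mathcal Q}_{\rm ad}=\{q\in H: q_{\min}\le q\le q_{\max}\},\qquad \mathcal Q_{\rm ad}=\{q\in\hat{\mathcal Q}_{\rm ad}:\|q\|_{L^\infty H^2}\le C_{\rm ad}\}.$$

If $v_t-qv_{xx}=g$ with zero initial and boundary values, multiplication by $-v_{xx}$ gives $\|v\|_H\le C\|g\|_{L^2(Q)}$. Here $C$ depends on $q$ only through its positive lower and upper bounds. By the method of continuity, (2.1) has a unique solution $u\in H$. Moreover, $F(q)=u(T)$ depends smoothly on $q$ in the maximum norm, and
$$\|F(q+h)-F(q)-F'(q)h\|_{L^2(\Omega)}\le C\|h\|_H^2\qquad\text{for }q,\,q+h\in\hat{\mathcal Q}_{\rm ad}.\tag{2.2}$$

With $j(q)=\frac12\|F(q)-u_T\|_{L^2(\Omega)}^2+\frac\beta2\|q\|_H^2$, the two problems of [6] read
$$(\mathbf P)\quad\min_{q\in\mathcal Q_{\rm ad}}j(q),\qquad\qquad(\hat{\mathbf P})\quad\min_{q\in\hat{\mathcal Q}_{\rm ad}}j(q).$$
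We take $C_{\rm ad}\ge\|q_{\min}\|_{L^\infty H^2}$. Both problems then have global solutions, since the admissible sets are weakly closed and $H$ embeds compactly into $C(\overline Q)$.

### 2.2. The multiplier

We call $q^*\in\hat{\mathcal Q}_{\rm ad}$ *stationary* if $j'(q^*)(q-q^*)\ge0$ for all $q\in\hat{\mathcal Q}_{\rm ad}$. Every local solution of $(\hat{\mathbf P})$ is stationary. In estimates for stationary points, constants depend on $u_T$ and $q^*$ only through upper bounds for $\|u_T\|_{L^2}$ and $\|q^*\|_H$.

Let $u^*$ be the state, and let $\lambda^*$ solve
$$-\lambda^*_t-(q^*\lambda^*)_{xx}=0,\qquad\lambda^*|_{\partial\Omega}=0,\qquad\lambda^*(T)=u_T-u^*(T).$$
As in [6, Section 2.3], integration by parts gives $j'(q^*)\varphi=\beta\langle q^*,\varphi\rangle-\int_Q\lambda^*u^*_{xx}\varphi$. The active sets in $\overline Q$ are $\mathcal A_-=\{q^*=q_{\min}\}$ and $\mathcal A_+=\{q^*=q_{\max}\}$.

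**Lemma 2.1.** *Let $q^*$ be stationary. Then $\lambda^*u^*_{xx}$ is bounded in $L^2(0,T;L^1(\Omega))$ and in $L^\infty_{\rm loc}(Q)$. The functional $\mu=j'(q^*)/\beta$ is a measure of bounded total variation on $\overline Q$. It is supported in $\mathcal A_-\cup\mathcal A_+$, nonnegative on $\mathcal A_-$ and nonpositive on $\mathcal A_+$. Furthermore,*
$$\mathcal E(q^*,\varphi)=\int\varphi\,d(\mu+\nu)\qquad\text{for all }\varphi\in H,\tag{2.3}$$
*where the measure*
$$\int\varphi\,d\nu=\int_Q\big(\beta^{-1}\lambda^*u^*_{xx}+q^*_{xx}-q^*\big)\varphi\,dx\,dt-\int_0^T\big[q_x^*\varphi\big]_{x=M}^{x=R}\,dt\tag{2.4}$$
*satisfies $|\nu|(B_r(z))\le Cr$ for all $z$ and $r$.*

*Proof.* Since $q_x^*\in L^\infty(0,T;L^2(\Omega))$, we have
$$\Big|\int_\Omega q_x^*\lambda\lambda_x\,dx\Big|\le C\|\lambda\|_{L^2}^{1/2}\|\lambda_x\|_{L^2}^{3/2}\qquad\text{for }\lambda\in H_0^1(\Omega).$$
The energy estimate therefore bounds $\lambda^*$ in $L^\infty(0,T;L^2)\cap L^2(0,T;H_0^1)$. This gives the bound in $L^2(0,T;L^1)$.

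Define $\Lambda\in H$ by $\Lambda_{xx}=\lambda^*$ and $\Lambda|_{\partial\Omega}=0$. Then $\Lambda_t+q^*\Lambda_{xx}=0$. As $q^*$ is Hölder continuous, the interior Schauder estimates [11] for $u^*$ and $\Lambda$ bound $u^*_{xx}$ and $\lambda^*$ locally.

The Hölder bound for $q^*$ also bounds the distance between $\mathcal A_-$ and $\mathcal A_+$ from below. If $\varphi\ge0$ is supported away from $\mathcal A_+$, then $q^*+\varepsilon\varphi$ is admissible for small $\varepsilon>0$, so $\mu(\varphi)\ge0$. The reverse inequality holds away from $\mathcal A_-$. The Riesz representation theorem and a partition of unity give the claims about $\mu$.

Integration by parts yields (2.3). Finally, the traces of $q_x^*$ lie in $L^2(0,T)$. Hence $|\nu|(J\times\overline\Omega)\le C|J|^{1/2}$ for every time interval $J$. $\square$

**Definition 2.2.** Let $D=\mathbb R$ or $D=[0,\infty)$, and $Z=\mathbb R\times D$. Balls are now taken relative to $Z$, and $B_r$ denotes the ball about a fixed point of $Z$. A *local triple with bound $L$* consists of $q\in H^{2,1}(B_4)$ and measures $\mu\ge0$, $\nu$ on $B_4$ such that
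$$\|q\|_{H^{2,1}(B_4)}+\mu(B_4)+|\nu|(B_4)\le L$$
and $\mathcal E(q,\varphi)=\int\varphi\,d(\mu+\nu)$ for all $\varphi\in H^{2,1}(Z)$ with compact support in $B_4$. The support may meet $\partial Z$.

A stationary point yields such a triple near each $z\in\overline Q$. Fix $r_0$ so small that every ball of radius $4r_0$ meets at most one active set, at most one lateral side, and at most one of the lines $t=0$ and $t=T$. Extend $q^*$ and the obstacles evenly across this line, and add to $\mu$ and $\nu$ their mirror images. This preserves (2.3) and Lipschitz continuity in time. Near $\mathcal A_+$, change all signs.

After a translation, a parabolic dilation and possibly a reflection in $x$, we obtain a local triple with $D=[0,\infty)$. If the ball lies in $Q$, we may instead take $D=\mathbb R$. The transformed obstacle $\psi$ satisfies
$$q\ge\psi\ \text{ in }B_4,\qquad q=\psi\ \text{ on }\operatorname{supp}\mu .\tag{2.5}$$

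Fix a smooth function $0\le\eta\le1$ with compact support in $B_4$ and $\eta=1$ on $B_3$. The integrands of $\mathcal E(\eta q,\varphi)$ and $\mathcal E(q,\eta\varphi)$ agree on $B_3$. Hence
$$\Big|\mathcal E(\eta q,\varphi)-\int\eta\varphi\,d(\mu+\nu)\Big|\le CL\,\|\varphi\|_{H^{2,1}(B_4\setminus B_3)}\qquad\text{for }\varphi\in H^{2,1}(B_4).\tag{2.6}$$

## 3. Regularity of optimal solutions

In this section we construct nonnegative test functions, use them to bound the multiplier on small balls, and deduce the two estimates.

### 3.1. Positivity of the Green function

A hat denotes the Fourier transform in $t$, with dual variable $\tau$. Put $\kappa=(|\tau|/2)^{1/2}$. For $\tau\ne0$ and $y\in D$, let $g_\tau(\cdot,y)\in H^2(D)$ solve
$$\int_D\big(\tau^2g_\tau v+\partial_x^2g_\tau\, v''\big)\,dx=v(y)\qquad\text{for all }v\in H^2(D).\tag{3.1}$$
This is the classical problem of a beam on an elastic foundation [10]. Its solution is
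$$g_\tau(x,y)=\frac{\Gamma_0(\kappa|x-y|)+\Gamma_1(\kappa x,\kappa y)}{8\kappa^3},\qquad\Gamma_0(s)=e^{-s}(\cos s+\sin s).$$
Here $\Gamma_1=0$ for $D=\mathbb R$, while for $D=[0,\infty)$
$$\Gamma_1(x,y)=e^{-x-y}\big(\cos(x+y)-\sin(x+y)+2\cos(x-y)\big).$$
Indeed, $\partial_x^3g_\tau$ jumps by one at $x=y$, and on the half-line $\partial_x^2g_\tau=\partial_x^3g_\tau=0$ at $x=0<y$. The case $y=0$ follows by continuity. For $x\neq y$ we have
$$\begin{aligned}|(\tau\partial_\tau)^n\partial_x^l\,\Gamma_0(\kappa|x-y|)|&\le C\kappa^le^{-\kappa|x-y|/2},\\ |(\tau\partial_\tau)^n\partial_x^l\partial_y^k\,\Gamma_1(\kappa x,\kappa y)|&\le C\kappa^{l+k}e^{-\kappa(x+y)/2}.\end{aligned}\tag{3.2}$$

We shall use the following fact. Let $b>-1$ and $d>0$. If $|(\tau\partial_\tau)^n\hat w|\le C_n|\tau|^be^{-\kappa d/2}$ for all $n$, then
$$|w(t)|\le C(|t|^{1/2}+d)^{-2b-2}.\tag{3.3}$$
Direct integration gives the bound $Cd^{-2b-2}$. A smooth splitting at $|\tau|=1/|t|$, with integration by parts on the high frequencies, gives the bound $C|t|^{-b-1}$.

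For $0\le m\le1$ and $x\ne y$, define
$$\Phi_m(t,x,y)=\int_0^\infty\tau^{(m-1)/2}\big(\Gamma_0(\kappa|x-y|)+\Gamma_1(\kappa x,\kappa y)\big)\cos(\tau t)\,d\tau .$$
This is a positive multiple of the inverse Fourier transform of $|\tau|^{1+m/2}g_\tau(x,y)$.

**Lemma 3.1.** *a) If $D=\mathbb R$, then $\Phi_1>0$ for $t\ne0$ and $x\ne y$.*

*b) If $D=[0,\infty)$, there exist $m_0\in(0,1)$ and $c>0$ such that $\Phi_{m_0}\ge c\,(|t|^{1/2}+|x-y|)^{-1-m_0}$.*

*Proof.* By symmetry, let $t\ge0$. For $x,y\ge0$ with $x+y>0$, put
$$I_m(t,x,y)=\int_0^\infty\tau^{(m-1)/2}\exp\big(-\sqrt\tau\,(xe^{-i\pi/4}+ye^{i\pi/4})\big)\cos(\tau t)\,d\tau .$$
The exponent equals $-\kappa(x+y)+i\kappa(x-y)$, and its real part is nonpositive for $|\arg\tau|\le\pi/2$. For $t>0$ we split the cosine into $e^{\pm i\tau t}$ and rotate the contours to $\tau=\pm ik^2$. With $\theta=\pi(m+1)/4$, this gives
$$I_m(t,x,y)=\int_0^\infty k^me^{-k^2t}\big(e^{i\theta-k(x+iy)}+e^{-i\theta-k(y-ix)}\big)\,dk .\tag{3.4}$$
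The two formulas show that $I_m$ is jointly continuous in $m\in[0,1]$ and $(t,x,y)\ne0$. It is homogeneous of degree $-1-m$ under parabolic dilations.

The contributions of $\Gamma_0$ and $\Gamma_1$ to $\Phi_m$ are $f_m(t,|x-y|)$ and $h_m(t,x,y)$, where
$$f_m(t,x)=\operatorname{Re}\big[(1-i)I_m(t,x,0)\big],\qquad h_m=\operatorname{Re}\big[(1+i)I_m(t,x+y,0)+2I_m(t,x,y)\big].$$

a) By (3.4),
$$f_1(t,x)=\int_0^\infty ke^{-k^2t}\big(e^{-kx}-\cos kx+\sin kx\big)\,dk .$$
Integration by parts gives $f_1(1,2s)=s\,(U(s)-V(s))$, with
$$U(s)=\int_0^\infty e^{-k^2}(\cos2ks+\sin2ks)\,dk,\qquad V(s)=\int_0^\infty e^{-k^2-2ks}\,dk .$$
These functions satisfy $U'=1-2sU$, $V'=2sV-1$ and $U(0)=V(0)$. Since $V'<0$,
$$(U-V)'+2s(U-V)=-2V'>0 .$$
Thus $U>V$ for $s>0$, and a) follows by homogeneity.

b) For $m=0$ and $t>0$, formula (3.4) gives
$$f_0=\sqrt2\int_0^\infty e^{-k^2t}(e^{-kx}+\sin kx)\,dk,$$
$$h_0=\sqrt2\int_0^\infty e^{-k^2t}\big[\cos k(x+y)+e^{-kx}(\cos ky+\sin ky)+e^{-ky}(\cos kx+\sin kx)\big]\,dk .$$
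The sine transform of a decreasing integrable function is nonnegative. So is the cosine transform of $e^{-k^2t-|k|x}$, which is a product of characteristic functions. Hence $f_0>0$ and $h_0\ge0$ for $t>0$. At $t=0$ we have $f_0(0,x)=2\sqrt2/x$, and $h_0\ge0$ by continuity.

Compactness and homogeneity now give $c>0$ such that, for all small $m>0$,
$$f_m(t,x)\ge2c\,(\sqrt t+x)^{-1-m},\qquad h_m(t,x,y)\ge-c\,(\sqrt t+x+y)^{-1-m}.$$
Since $|x-y|\le x+y$, the claim follows. $\square$

### 3.2. Growth of the multiplier

The next estimate uses no spatial regularity of the obstacle.

**Proposition 3.2.** *Let $(q,\mu,\nu)$ be a local triple with bound $L$ that satisfies (2.5). Suppose that one of the following holds for all $z$ and $r$:*

*(i) $D=[0,\infty)$, $\gamma=1$ and $|\nu|(B_r(z))\le Lr$;*

*(ii) $D=\mathbb R$, $\gamma=2$ and $|\nu|(B_r(z))\le Lr^{5/2}$.*

*Suppose also that*
$$\psi(t+h,x)+\psi(t-h,x)-2\psi(t,x)\ge-L|h|^\gamma\qquad\text{for }(t,x)\in B_2,\ |h|\le1 .$$
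*Then $\mu(B_r(z)\cap B_2)\le C(L)\,r^\gamma$ for all $z$ and $r$.*

*Proof.* It suffices to estimate $\mu(B_r(z_0))$ for $r\le1$ and $z_0\in B_2\cap\operatorname{supp}\mu$. We may assume $z_0=(0,y)$. Set $m=m_0$ in case (i) and $m=1$ in case (ii), and let $a=1+m/2\in(1,3/2]$.

Let $p_s$ be the symmetric stable density with $\hat p_s=e^{-s|\tau|^a}$. It satisfies $0<p_s(t)\le Cs|t|^{-1-a}$; see [14]. Hence the Linnik density $\chi=\int_0^\infty e^{-s}p_s\,ds$ is even, positive and continuous, with
$$\hat\chi(\tau)=(1+|\tau|^a)^{-1},\qquad\chi(t)\le C|t|^{-1-a}.$$
Put $\chi_r(t)=r^{-2}\chi(t/r^2)$, and define $\varphi$ by
$$\hat\varphi(\tau,x)=|\tau|^a\hat\chi_r(\tau)\,g_\tau(x,y)=r^{-2a}\big(1-\hat\chi_r(\tau)\big)\,g_\tau(x,y).\tag{3.5}$$

*Upper bounds.* Integration in $\tau$ shows that $\varphi$ is continuous and $|\varphi|\le Cr^{-1-m}$. By (3.1),
$$2\pi\,\mathcal E(\varphi,\varphi)=\int|\tau|^{2a}\hat\chi_r^2\,g_\tau(y,y)\,d\tau<\infty,$$
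so $\varphi\in H^{2,1}(B_4)$. The functions $(\tau\partial_\tau)^n\hat\chi_r$ are bounded uniformly in $r$. Thus (3.2) and (3.3) give
$$|\partial_t^k\partial_x^l\varphi(z)|\le C\rho(z-z_0)^{-1-m-2k-l}\qquad\text{for }x\ne y,\ 2k+l\le2 .$$
In particular, the right-hand side of (2.6) is bounded independently of $r$. Summing over dyadic annuli, and using $m>0$ in case (i), we also get
$$\int|\varphi|\,d|\nu|\le Cr^{\gamma-1-m}.\tag{3.6}$$

*Lower bound.* For $x\neq y$, the function $\varphi(\cdot,x)$ is a positive multiple of $\chi_r*\Phi_m(\cdot,x,y)$. Hence $\varphi\ge0$ by Lemma 3.1. For $|t|\le r^2$ and $0<|x-y|\le r$,
$$\varphi(t,x)\ge cr^{-2}\int_{|s|\le r^2}\Phi_m(s,x,y)\,ds\ge c'r^{-1-m}.\tag{3.7}$$
In case (i) the last step is Lemma 3.1 b). In case (ii), homogeneity shows that the integral over $|s|\le|x-y|^2$ is a positive constant. By continuity, $\varphi\ge c'r^{-1-m}$ on all of $B_r(z_0)$.

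*The contact point.* Let $v=\eta q$. Plancherel's theorem, (3.1) and (3.5) give
$$\mathcal E(v,\varphi)=\frac{r^{-2a}}2\int\chi_r(t)\big(2v(0,y)-v(t,y)-v(-t,y)\big)\,dt .$$
By (2.5), the assumption on $\psi$ and the boundedness of $v$, the bracket is at most $C\min(|t|^\gamma,1)$. In case (i) the integral is at most $Cr^2$, because $\chi$ has a finite first moment. In case (ii) it is at most $Cr^3$, because $\chi_r(t)\le Cr^3|t|^{-5/2}$. In both cases $\mathcal E(v,\varphi)\le Cr^{\gamma-1-m}$.

Together with (2.6), (3.6) and (3.7), this yields $r^{-1-m}\mu(B_r(z_0))\le Cr^{\gamma-1-m}$. $\square$

### 3.3. The norm constraint

Let $K(t,x)=(4\pi t)^{-1/2}e^{-x^2/4t}$ for $t>0$, and $K=0$ for $t\le0$.

**Theorem 3.3.** *Let $q_{\min}$ and $q_{\max}$ be Lipschitz continuous in $t$, uniformly in $x$. Then every stationary point satisfies*
$$|\mu|(B_r(z))\le Cr\quad\text{for all }z,r,\qquad\|q^*_{xx}\|_{L^\infty(0,T;L^p(\Omega))}\le C_p\quad\text{for }2\le p<\infty .$$
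*Consequently, for all sufficiently large $C_{\rm ad}$, the problems $(\mathbf P)$ and $(\hat{\mathbf P})$ have the same global solutions, and these satisfy $\|q^*\|_{L^\infty H^2}<C_{\rm ad}$.*

*Proof.* The bound on $\mu$ follows from Lemma 2.1, Proposition 3.2 (i) and a finite covering of $\overline Q$. Now consider any of the local triples with $D=[0,\infty)$. The measure $\mathfrak m=\mu+|\nu|$ then satisfies $\mathfrak m(B_r(z))\le Cr$.

For smooth $\zeta$ with compact support in the interior of $B_2$, define
$$\hat\varphi(\tau,x)=\int_D\partial_y^2g_\tau(x,y)\,\hat\zeta(\tau,y)\,dy .$$
The function $\varphi$ is bounded and continuous. By (3.1), we have $\mathcal E(\varphi,\varphi)\le\|\zeta\|_{L^2}^2$ and $\mathcal E(\eta q,\varphi)=\int q_{xx}\zeta$.

The Fourier transform of $K(|t|,x)$ is $e^{-\kappa|x|}(\cos\kappa x-\sin\kappa|x|)/(2\kappa)$. Hence $\partial_y^2g_\tau$ is the Fourier transform of
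$$-\tfrac12K(|t|,x-y)+N(t,x,y),$$
where $N$ comes from $\Gamma_1$. By (3.2) and (3.3),
$$|\partial_t^k\partial_x^lN|\le C(|t|^{1/2}+x+y)^{-1-2k-l}.$$
It follows that $\|\varphi\|_{H^{2,1}(B_4\setminus B_3)}\le C\|\zeta\|_{L^1}$. Therefore (2.6) gives, for almost every $(s,y)\in B_2$,
$$|q_{xx}(s,y)|\le C+\int K(|t-s|,x-y)\,d\mathfrak m(t,x)+C\int\frac{d\mathfrak m(t,x)}{|t-s|^{1/2}+x+y}.$$
The last integral is at most $C(1+\log^+(1/y))$, which lies in every $L^p$ with $p<\infty$ on bounded intervals.

For the first integral we use Carleson's inequality [16, Chapter II]. It states that if a measure on $\mathbb R\times(0,\infty)$ gives mass at most $C|I|$ to each square $I\times(0,|I|)$, then the map $w\mapsto (K(h^2,\cdot)*w)(x)$ is bounded from $L^{p'}(\mathbb R)$ into $L^{p'}$ of that measure, for $1<p'<\infty$. The image of $\mathfrak m|_{\{t\ne s\}}$ under $(t,x)\mapsto(x,h)=(x,|t-s|^{1/2})$ has this property, uniformly in $s$. Since its total mass is bounded, Hölder's inequality gives
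$$\iint K(|t-s|,x-y)\,|w(y)|\,dy\,d\mathfrak m(t,x)\le C\|w\|_{L^{p'}} .$$
Duality and a covering prove the bound for $q^*_{xx}$.

Global solutions of $(\hat{\mathbf P})$ satisfy $j(q^*)\le j(q_{\min})$. They are therefore uniformly bounded in $H$, and hence in $L^\infty H^2$. If $C_{\rm ad}$ exceeds this bound, the two problems have the same minimal value and the same global solutions. $\square$

### 3.4. Interior regularity

The bound $\mu(B_r)\le Cr^2$ alone gives Lipschitz continuity of $q_{xx}$ only up to a logarithm. We remove the logarithm by using the constraint a second time.

**Proposition 3.4.** *Let $(q,\mu,\nu)$ be a local triple with bound $L$ and $D=\mathbb R$. Suppose that (2.5) holds with $\|\psi\|_{C^3(B_4)}\le L$, and that $|\nu|(B_r(z))\le Lr^{5/2}$ for all $z$ and $r$. Then $q_t$ and $q_{xx}$ are $\rho$-Lipschitz on $B_{1/4}$, with a constant depending only on $L$.*

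*Proof.* By Proposition 3.2 (ii) and a dilation by the factor $2$, we may assume that $\mu(B_r(z))\le Cr^2$ for all $z$ and $r$, and prove the claim on $B_{1/2}$.

Put $K_\pm(t,x)=K(\pm t,x)$. In the sense of distributions,
$$(\pm\partial_t-\partial_x^2)(q_{xx}\pm q_t)=-(\mu+\nu).$$
Hence $q_{xx}\pm q_t+K_\pm*(\eta\mu+\eta\nu)$ solves a forward or backward heat equation in $B_3$. It is bounded in $L^1(B_3)$, so all its derivatives are bounded in $B_2$.

*Step 1: potentials.* The kernels satisfy
$$|\partial_t^k\partial_x^lK_\pm|\le C\rho^{-1-2k-l},\qquad|\partial_xK_\pm|\le C|x|\rho^{-3}.\tag{3.8}$$
For $\mathfrak m=\eta\mu$ or $\mathfrak m=\eta\nu$, set $P_\pm=K_\pm*\mathfrak m$ and
$$b_\pm(z,r)=\int_{\rho(z-z')\ge r}\partial_xK_\pm(z-z')\,d\mathfrak m(z').$$
Since $|\mathfrak m|(B_r(z))\le Cr^2$, the potentials $P_\pm$ are bounded. Moreover, for $\rho(z_1-z)\le r$ and $r\le r'\le2r$,
$$|P_\pm(z_1)-P_\pm(z)-b_\pm(z,r)(x_1-x)|\le Cr,\tag{3.9}$$
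$$|b_\pm(z_1,r)-b_\pm(z,r)|+|b_\pm(z,r')-b_\pm(z,r)|\le C.\tag{3.10}$$
To see this, estimate the terms separately on $B_{2r}(z)$. Outside this ball, Taylor's formula bounds the integrands in (3.9) and (3.10) by $Cr^2\rho^{-3}$ and $Cr\rho^{-3}$, respectively, and $\int_{\rho\ge2r}\rho^{-3}\,d|\mathfrak m|\le C/r$.

In particular, $|b_\pm(z,r)|\le C(1+\log^+(1/r))$, so $q_t$ and $q_{xx}$ are continuous and bounded in $B_2$. For $\mathfrak m=\eta\nu$ the functions $b_\pm$ are bounded, since $\int\rho(z-z')^{-2}\,d|\nu|(z')\le C$. By (3.9), it remains to bound $b_\pm$ on $B_{1/2}$ for $\mathfrak m=\eta\mu$.

*Step 2: contact points.* Let $z_0\in B_1\cap\operatorname{supp}\mu$. Use coordinates centered at $z_0$, and write $b_\pm(r)=b_\pm(z_0,r)$. The function $v=q-\psi\ge0$ satisfies $v=v_t=v_x=0$ at $z_0$, and $\alpha=v_{xx}(z_0)\in[0,C]$.

By (3.9), we have $v_{xx}\pm v_t=\alpha-b_\pm(r)x+O(r)$ on $B_r(z_0)$ for $r\le1$. Integrating first along $t=0$ and then in time, we obtain
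$$0\le v=\frac\alpha2x^2-\frac{b_+(r)+b_-(r)}{12}\,x^3-\frac{b_+(r)-b_-(r)}2\,xt+O(r^3)\quad\text{on }\overline{B_r(z_0)}.\tag{3.11}$$
Evaluation at $(0,\pm r)$ and then at $(\pm r^2,r)$ gives $|b_\pm(r)|\le C(1+\alpha/r)$. Thus $b_\pm(r)$ is bounded for all positive $r\ge r_1:=\min(\alpha,1)$.

Now let $r<r_1$. By (3.10), $|b_\pm(r)|\le C(1+\log(r_1/r))$. Since $v=0$ on $\operatorname{supp}\mu$, formula (3.11) shows that every $(t,x)\in B_r(z_0)\cap\operatorname{supp}\mu$ satisfies
$$\alpha x^2\le Cr^3\big(1+\log(r_1/r)\big),\qquad\text{hence}\qquad|x|\le Cr\,(r/r_1)^{1/4}.$$
The second bound in (3.8) then gives
$$\int_{B_r(z_0)\setminus B_{r/2}(z_0)}|\partial_xK_\pm(z_0-z')|\,d\mu(z')\le C(r/r_1)^{1/4}.$$
This is summable over the dyadic scales below $r_1$. Hence $|b_\pm(r)|\le C$ for all $r>0$.

*Step 3: arbitrary points.* Let $z\in B_{1/2}$ have distance $d$ from $\operatorname{supp}\mu$. If $d\ge1/2$, then $b_\pm(z,\cdot)$ is bounded by (3.8). Otherwise a nearest point $z_0\in\operatorname{supp}\mu$ lies in $B_1$. For $r\ge d$ we use (3.10) and Step 2. For $r<d$ we have $b_\pm(z,r)=b_\pm(z,d)$. $\square$

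**Theorem 3.5.** *Let $q_{\min},q_{\max}\in C^3(\overline Q)$, let $q^*$ be stationary, and let $Q'\subset Q$ be compact. Then*
$$|q_t^*(z)-q_t^*(z')|+|q^*_{xx}(z)-q^*_{xx}(z')|\le C\big(|t-t'|^{1/2}+|x-x'|\big)\qquad\text{for }z,z'\in Q'.$$
*In particular, $q^*_{xxx}$ and $q^*_{tx}$ are locally bounded in $Q$.*

*Proof.* By Lemma 2.1 and Theorem 3.3, the density of $\nu$ in (2.4) is locally bounded in $L^\infty_tL^2_x$. Hence $|\nu|(B_r(z))\le Cr^{5/2}$ in the interior. Localize with $D=\mathbb R$ and apply Proposition 3.4. $\square$

**Remark 3.6.** Proposition 3.4 also applies to state-constrained control of the one-dimensional heat equation. Let $y\in H$ minimize $\|y-y_d\|^2_{L^2(Q)}+\beta\|y_t-y_{xx}\|^2_{L^2(Q)}$ subject to $y\ge\psi$ and to initial and boundary conditions, where $\psi\in C^3(\overline Q)$ and $y_d\in L^\infty(0,T;L^2(\Omega))$. For $\varphi\in C_c^\infty(Q)$ we have $\int(y_t-y_{xx})(\varphi_t-\varphi_{xx})=\mathcal E(y,\varphi)$. Hence the optimal control $y_t-y_{xx}$ is locally $\rho$-Lipschitz in $Q$.

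## 4. Examples

We now show the limits of Theorems 3.3 and 3.5. The functions $u_0$ and $u_D$ are arbitrary within the assumptions of Section 2.1. All examples use the following observation.

**Lemma 4.1.** *Let $q^\circ\in\hat{\mathcal Q}_{\rm ad}$. Suppose that $\langle q^\circ,\varphi\rangle=\int\varphi\,d\mu^\circ$ for all $\varphi\in H$, where $\mu^\circ\ge0$ is concentrated on $\{q^\circ=q_{\min}\}$. Then, for all $q\in\hat{\mathcal Q}_{\rm ad}$, we have $\langle q^\circ,q-q^\circ\rangle\ge0$ and*
$$\tfrac\beta2\|q-q^\circ\|_H^2\le j(q)-j(q^\circ)+\tfrac12\|u_T-F(q^\circ)\|_{L^2}^2 .\tag{4.1}$$
*In particular, for $u_T=F(q^\circ)$ and every $\beta>0$, the only global solution of $(\hat{\mathbf P})$ is $q^\circ$.*

*Proof.* We have $\langle q^\circ,q-q^\circ\rangle=\int(q-q_{\min})\,d\mu^\circ\ge0$. Hence $\|q-q^\circ\|_H^2\le\|q\|_H^2-\|q^\circ\|_H^2$, which gives (4.1). $\square$

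### 4.1. A norm constraint that stays active

The obstacle below oscillates in $x$ during a sequence of disjoint time intervals. Each oscillation persists in the solution for a slightly longer time, and these longer intervals overlap.

**Theorem 4.2.** *Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing with $\omega(h)/h\to\infty$ as $h\to0$, and let $q_{\max}\equiv2$. There exist $q_{\min}\in H\cap L^\infty H^2$ with*
$$\tfrac12\le q_{\min}\le\tfrac54,\qquad|q_{\min}(t,x)-q_{\min}(s,x)|\le C\omega(|t-s|)\quad(t\ne s),$$
*and $q^\circ\in\hat{\mathcal Q}_{\rm ad}$ such that the following holds for $u_T=F(q^\circ)$ and every $\beta>0$.*

*a) The unique global solution of $(\hat{\mathbf P})$ is $q^\circ$, and $q^\circ\notin L^\infty H^2$.*

*b) If $C_{\rm ad}$ is sufficiently large, depending on $\beta$, then every global solution $q^*$ of $(\mathbf P)$ satisfies $\|q^*\|_{L^\infty H^2}=C_{\rm ad}$.*

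*Proof. Step 1: the ansatz.* Let $\mathcal L=-\partial_t^2+\partial_x^4-\partial_x^2+1$ and $\ell(\xi)=(\xi^4+\xi^2+1)^{1/2}$. Let $G$ be the fundamental solution of $\mathcal L$ on $\mathbb R^2$ with Fourier transform $(\tau^2+\ell(\xi)^2)^{-1}$. This transform is integrable and $\mathcal L$ is hypoelliptic. So $G$ is bounded, continuous, and smooth away from the origin.

Fix $z_*=(t_*,x_*)\in Q$, a small $d>0$, and $\eta\in C_c^\infty(Q)$ with $0\le\eta\le1$ and $\eta=1$ on $B_{2d}(z_*)$. There is $\varepsilon>0$ with the following property. If $\mathfrak m$ is a signed measure on $B_d(z_*)$ of total variation at most $\varepsilon$, then
$$q^\circ=1+\eta\,(G*\mathfrak m)$$
satisfies $|q^\circ-1|\le\frac14$ and $\mathcal Lq^\circ=1+\mathfrak m+e$, where $e$ is smooth, $|e|\le1$, and $e=0$ on $B_{2d}(z_*)$.

Choose $\chi_0\in C_c^\infty(B_d(z_*))$ with $0\le\chi_0\le1$, $\int\chi_0\le\varepsilon/2$, and $\chi_0=1$ on an open rectangle $J\times I\ni z_*$. For $k\ge1$ choose disjoint open intervals $I_k\subset I$ and nonzero functions $0\le\zeta_k\in C_c^\infty(I_k)$ with
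$$\|\zeta_k\|_{L^1}+\|\zeta_k\|_{H^1}\le2^{-k-2}\varepsilon .$$
Next choose real trigonometric polynomials $p_k(x)=\sum_{0<|n|\le n_k}p_{kn}e^{inx}$ such that
$$1+p_k\ge0,\qquad\|\zeta_k\|_{L^2}^2\sum_n|p_{kn}|^2=1 .$$
One may take for $1+p_k$ a convex combination of $1$ and a Fejér kernel of high degree.

For large integers $N_k$, to be fixed below, put $s_k=(n_kN_k)^{-2}$, $t_k=t_*+s_k$ and
$$\mu_k=\delta_{t_k}\otimes\zeta_k(x)\big(1+p_k(N_kx)\big)\,dx,\qquad\mathfrak m=\sum_k\mu_k-\chi_0 .$$
For large $N_k$ we have $t_k\in J$, and the mass of $\mu_k$ is at most $2^{-k-1}\varepsilon$. Then
$$\mu^\circ:=\mathcal Lq^\circ=(1-\chi_0+e)+\sum_k\mu_k\ge0,\tag{4.2}$$
and the first summand vanishes on $J\times I$.

*Step 2: one scale.* Write $G*\mu_k=v_k+w_k$, where $v_k$ comes from $\zeta_k$ and $w_k$ from $\zeta_kp_k(N_k\,\cdot)$. At time $t$, each is obtained from its density by the Fourier multiplier $e^{-|t-t_k|\ell(\xi)}/(2\ell(\xi))$ in $x$. With norms taken over $\mathbb R^2$, this gives
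$$\|v_k\|_{H^{2,1}}+\|v_k\|_{L^\infty H^2}+\|\partial_tv_k\|_\infty\le C\|\zeta_k\|_{H^1}.\tag{4.3}$$
From now on, $o(1)$ refers to $N_k\to\infty$ with $k$ fixed, and $C_k$ is independent of $N_k$. Since the Fourier transform of $\zeta_k$ decays rapidly,
$$\|w_k\|_{H^{2,1}}+\|w_k\|_{L^\infty H^1}=o(1),\qquad\|w_k\|_\infty\le C_ks_k,\qquad\|\partial_tw_k\|_\infty\le C_k .\tag{4.4}$$

The function $\Pi_s(\xi)=\xi^2e^{-s\ell(\xi)}/\ell(\xi)$ satisfies $0\le\Pi_s\le1$ and $|\Pi_s'(\xi)|\le C/|\xi|$, uniformly in $s\ge0$. Hence $\partial_x^2w_k(t)=W_k(t)+o(1)$ in $L^2(\mathbb R)$, uniformly in $t$, where
$$W_k(t,x)=-\tfrac12\zeta_k(x)\sum_np_{kn}\,\Pi_{|t-t_k|}(nN_k)\,e^{inN_kx}.$$
By the Riemann–Lebesgue lemma, uniformly in $t$,
$$\|W_k(t)\|_{L^2}^2=\tfrac14\|\zeta_k\|_{L^2}^2\sum_n|p_{kn}|^2\,\Pi_{|t-t_k|}(nN_k)^2+o(1).$$
Thus $\|W_k(t)\|_{L^2}\le\frac12+o(1)$ for all $t$, and $\|W_k(t)\|_{L^2}=o(1)$ outside any fixed neighborhood of $t_*$. For large $N_k$ we also have
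$$\|W_k(t)\|_{L^2}\ge\tfrac12\exp(-2)-o(1)\ge\tfrac1{20}\qquad\text{for }|t-t_k|\le2s_k.\tag{4.5}$$

*Step 3: the obstacle.* Fix cut-off functions with values in $[0,1]$:

- $\theta\in C_c^\infty(J)$ with $\theta=1$ near $t_*$;
- $\theta_0\in C_c^\infty(-\frac12,\frac12)$ with $\theta_0(0)=1$;
- $\tilde\zeta_k\in C_c^\infty(I_k)$ with $\tilde\zeta_k=1$ on $\operatorname{supp}\zeta_k$.

Define
$$\vartheta_k=\theta(t)\Big(1-\theta_0\Big(\frac{t-t_k}{s_k}\Big)\Big)\tilde\zeta_k(x),\qquad q_{\min}=q^\circ-\sum_k\vartheta_k\big(w_k+\|w_k\|_\infty\big).$$
Then $q_{\min}\le q^\circ$, with equality outside $J\times I$ and on the support of every $\mu_k$. We can also write
$$q_{\min}=1+\eta\Big(\sum_kv_k-G*\chi_0\Big)+\sum_k\psi_k,\qquad\psi_k=(\eta-\vartheta_k)w_k-\vartheta_k\|w_k\|_\infty .$$
By (4.3), the terms before $\sum\psi_k$ lie in $H\cap L^\infty H^2$ and are Lipschitz continuous in time.

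By (4.4),
$$\|\psi_k\|_H=o(1),\qquad|\psi_k(t+h,x)-\psi_k(t,x)|\le C_k\min(h,s_k)\quad(h>0).$$
The last bound is at most $2^{-k}\omega(h)$ for all $h>0$ once $s_k$ is small. This is where $\omega(h)/h\to\infty$ is used.

Furthermore, $\|\psi_k(t)\|_{H^2}=\|(\eta-\vartheta_k)W_k(t)\|_{L^2}+o(1)$, uniformly in $t$. Let $J_k=(t_k-s_k/2,\,t_k+s_k/2)$. The product $(\eta-\vartheta_k)W_k(t)$ vanishes if $t\notin J_k$ and $\theta(t)=1$. Therefore $\|\psi_k(t)\|_{H^2}$ is $o(1)$ outside $J_k$ and at most $\frac12+o(1)$ on $J_k$.

We now choose $N_1,N_2,\dots$ successively so large that the requirements above hold, that $s_{k+1}\le s_k/3$, and that $\|w_k\|_\infty$ and all the quantities $o(1)$ are at most $2^{-k-3}$. The intervals $J_k$ are then disjoint. Hence $q^\circ\in H$, and $q_{\min}$ has all the stated properties.

*Step 4: proof of a).* Since $q^\circ-1$ has compact support in $Q$, we have $\langle q^\circ,\varphi\rangle=\int\varphi\,d\mu^\circ$ for all $\varphi\in H$. By (4.2) and Step 3, Lemma 4.1 applies.

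On $J\times I$, the difference $q^\circ_{xx}-\sum_kW_k$ is bounded in $L^\infty_tL^2_x$. The $W_k$ have disjoint supports. If $t\in(t_*-s_n,t_*)$, then (4.5) holds for all $k\le n$. For large $n$ and almost every such $t$,
$$\|q^\circ_{xx}(t)\|_{L^2(\Omega)}\ge\sqrt n/20-C .$$
Hence $q^\circ\notin L^\infty H^2$.

*Step 5: proof of b).* Let $q_n\to q^\circ$ in $H$ with $q_n\in C^\infty(\overline Q)$. For large $n$, the functions $q_n+\|q_n-q^\circ\|_\infty$ lie in $\hat{\mathcal Q}_{\rm ad}\cap L^\infty H^2$, and they converge to $q^\circ$ in $H$. So the minimal value of $(\mathbf P)$ tends to $j(q^\circ)$ as $C_{\rm ad}\to\infty$. By (4.1), $h=q^\circ-q^*$ tends to zero in $H$, uniformly over the global solutions $q^*$ of $(\mathbf P)$. By a), $h\ne0$.

Suppose that the norm constraint is inactive at $q^*$. Then $j'(q^*)(q-q^*)\ge0$ for all $q\in\hat{\mathcal Q}_{\rm ad}\cap L^\infty H^2$, and by approximation $j'(q^*)h\ge0$. Lemma 4.1 gives $\langle q^*,h\rangle\le-\|h\|_H^2$. With (2.2) we obtain
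$$\beta\|h\|_H^2\le\big(F(q^*)-F(q^\circ),F'(q^*)h\big)_{L^2}\le\tfrac14\|F(q^\circ)-F(q^*)-F'(q^*)h\|_{L^2}^2\le C\|h\|_H^4 .$$
This is impossible for large $C_{\rm ad}$. $\square$

### 4.2. Discontinuous third derivatives

Jumps of the third derivative are familiar for beams; see, e.g., [1, Example 3.1]. In the calibration problem they occur for the simplest bounds, $\sigma_0\le\sigma\le\sigma_1$.

**Example 4.3.** *Let $M\ge2$, $R-M>4\pi$, $q_{\min}=\frac12\sigma_0^2x^2$ with $\sigma_0>0$, and $q_{\max}=\frac12\sigma_1^2x^2$ with $\sigma_1$ sufficiently large. There are exact data such that, for every $\beta>0$, problem $(\hat{\mathbf P})$ has a unique global solution $q^\circ$, and $q^\circ_{xxx}$ jumps across a line $x=\mathrm{const}$ in $Q$.*

*Proof.* Let $q^\circ=q^\circ(x)$ minimize $\int_\Omega(q''^2+q'^2+q^2)\,dx$ subject to $q\ge q_{\min}$, and take $\sigma_1$ so large that $q^\circ<q_{\max}$. The multiplier is a measure $\mathfrak m\ge0$ on $\overline\Omega$ supported in the contact set. Thus Lemma 4.1 applies with $\mu^\circ=dt\otimes\mathfrak m$ and $u_T=F(q^\circ)$. In $\Omega$ we have $(q^\circ)''''-(q^\circ)''+q^\circ=\mathfrak m$, so it suffices to show that $\mathfrak m$ has an atom in $\Omega$.

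Let $S=\Omega\cap\operatorname{supp}\mathfrak m$. The roots of $k^4-k^2+1$ are $(\pm\sqrt3\pm i)/2$. If $S$ were empty, the midpoint $x$ of $\Omega$ would therefore satisfy
$$q^\circ(x-2\pi)+q^\circ(x+2\pi)=-2\cosh(\sqrt3\pi)\,q^\circ(x),$$
contrary to $q^\circ>0$. If $S=\Omega$, then $q^\circ=q_{\min}$, and the multiplier would differ from a measure by the functional $\sigma_0^2(\varphi'(R)-\varphi'(M))$. This is also impossible. Hence some $x_0\in S$ is an endpoint of a component of $\Omega\setminus S$.

Suppose that $\mathfrak m$ has no atom in $\Omega$. Then $v=q^\circ-q_{\min}\in C^3(\Omega)$, and $x_0$ is an accumulation point of zeros of $v$. By Rolle's theorem, $v,v',v'',v'''$ vanish at $x_0$. On the adjacent component of $\Omega\setminus S$,
$$v''''=v''-v-\sigma_0^2(x^2/2-1),$$
which is negative near $x_0$. So $v<0$ there, a contradiction. $\square$

Next we show that a discontinuity can survive every small perturbation of the data. The solution is then no longer explicit, and its active set may move in time.

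**Theorem 4.4.** *Let $q_{\max}\equiv2$. There exist a time-independent $q_{\min}\in C^\infty(\overline\Omega)$ with $\frac12\le q_{\min}\le\frac54$, and $q^\circ\in\hat{\mathcal Q}_{\rm ad}$, with the following property. For each $\beta>0$ there is $\delta>0$ such that, if $\|u_T-F(q^\circ)\|_{L^2}<\delta$, no global solution $q^*$ of $(\hat{\mathbf P})$ has $q^*_{xxx}$ continuous in $Q$.*

By Theorem 3.3, the same holds for $(\mathbf P)$ with large $C_{\rm ad}$.

*Proof.* Fix $x_0\in\Omega$, $\varepsilon>0$, and $\chi_0\in C_c^\infty(\Omega)$ with $0\le\chi_0\le1$ and $\chi_0=1$ near $x_0$. Define $q^\circ\in H^2(\Omega)$ by
$$(q^\circ,\varphi)_{H^2(\Omega)}=\varepsilon\varphi(x_0)+\int_\Omega(1-\chi_0)\varphi\,dx\qquad\text{for all }\varphi\in H^2(\Omega).$$
If $\varepsilon$ and $\int\chi_0$ are small, then $|q^\circ-1|\le\frac14$. The function $q^\circ$ is of class $C^2$ and is smooth on $\overline\Omega\setminus\{x_0\}$.

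Let $P$ be its second-order Taylor polynomial at $x_0$, minus $(x-x_0)^2$. On a small interval $I\ni x_0$ we have $\chi_0=1$ and $\frac12\le P\le q^\circ$. Take $\zeta\in C_c^\infty(I)$ with $0\le\zeta\le1$ and $\zeta=1$ near $x_0$, and set
$$q_{\min}=(1-\zeta)q^\circ+\zeta P.$$
This obstacle is smooth, and $(q^\circ-q_{\min})''(x_0)=2$. Lemma 4.1 applies with $\mu^\circ=dt\otimes(\varepsilon\delta_{x_0}+(1-\chi_0)\,dx)$.

As $u_T\to F(q^\circ)$, all global solutions $q^*$ converge to $q^\circ$ in $H$ by (4.1). Their multipliers $\mu=j'(q^*)/\beta$ converge to $\mu^\circ$ in $H'$. By Theorem 3.5, $q^*_{xx}\to q^\circ_{xx}$ locally uniformly. Hence there are closed rectangles $S'\subset\operatorname{int}S$ and $S\subset Q$, centered at $(T/2,x_0)$, such that for small $\delta$ the function $v=q^*-q_{\min}$ and the multiplier satisfy
$$v_{xx}\ge1\ \text{ on }S,\qquad\mu\ge0,\qquad\mu(S')>0 .$$

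Suppose that $v_{xxx}$ is continuous on $S$. Divide $S'$ into $O(r^{-2})$ strips of duration at most $r^2$, and let $\Sigma$ be a strip containing a point $z_0=(t_0,y)$ of $\operatorname{supp}\mu$. Since $v(z_0)=v_t(z_0)=0$, Theorem 3.5 gives $|v_t|\le Cr$ on $B_{2r}(z_0)$. Therefore $v(t,y)\le Cr^3$ for $|t-t_0|\le r^2$.

At any point $(t,x)\in\Sigma\cap\operatorname{supp}\mu$ we have $v=v_x=0$, so $\frac12(x-y)^2\le v(t,y)$. Hence $|x-y|\le d:=Cr^{3/2}$.

Choose $0\le\varphi_0\in C_c^\infty(-2,2)$ with $\varphi_0=1$ on $[-1,1]$, and put
$$\varphi(t,x)=\varphi_0\big((t-t_0)/r^2\big)\,\varphi_0\big((x-y)/d\big).$$
For small $r$ its support lies in $S\cap B_{2r}(z_0)$. There $\nu$ has a bounded density and $q_{\min}$ is smooth. So (2.3) gives
$$\begin{aligned}\mu(\Sigma)\le\int\varphi\,d\mu&=\int v_t\varphi_t-\int\big(v_{xxx}-v_{xxx}(z_0)\big)\varphi_x+O(r^2d)\\&=O(rd)+o(r^2)=o(r^2),\end{aligned}$$
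uniformly in $\Sigma$. Summing over the strips and letting $r\to0$, we find $\mu(S')=0$, a contradiction. $\square$

**Remark 4.5.** In [6, Corollary 2.18], complementarity conditions are stated for the Riesz representative $\xi^*\in H$ of $-j'(q^*)$. They should be read as conditions on the measure of Lemma 2.1. Indeed, for the exact data in Theorem 4.4 we have $\lambda^*=0$. Then $\xi^*=-\beta q^\circ$ vanishes nowhere, although the inactive set is not empty. We have not used that corollary.
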